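# Class Ratio Estimation with Many Classes: Sharp Convergence Bounds and a Square-Root Label Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum mean discrepancy (MMD) is a standard tool for estimating the class ratios of an unlabeled set. Its known error bounds, starting with Iyer et al. (2014), divide by an empirical eigenvalue that measures class separation. With $c+1$ classes, this eigenvalue can fall far below its population value unless every class has order $c$ labeled examples. We show that the resulting loss is real, and that no choice of universal kernel repairs it.

We then construct an estimator that attains the minimax rate, in terms of the population eigenvalue, with order $\sqrt c$ labels per class. Its guarantee is never weaker than the existing ones, up to constants, and it allows the class conditionals to shift slightly. Among guarantees that allow such shifts, we prove that the $\sqrt c$ threshold is optimal, and we determine the exact order of the loss below it.

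## 1. Introduction

This paper asks how many labeled examples per class are needed to estimate class ratios when the classes are numerous. Product catalogs and species surveys are typical cases: there are thousands of classes, and each has only a modest labeled sample.

Formally, the labels are $\mathcal Y=\{0,\dots,c\}$ with $c\ge1$. The labeled set $D$ contains $n_y$ draws from each class conditional $P_y$, and we put $n=\min_y n_y$. The unlabeled set $U$ contains $n_u$ draws from $P_U$. All draws are independent. We seek the ratios $\theta^*$ for which $P_U$ equals, or is close to, $\sum_y\theta_y^*P_y$.

The MMD approach (Zhang et al., 2013; Iyer et al., 2014) matches kernel means. Iyer et al. bounded its squared error by a term of order $c^2/n_u+\sum_y1/n_y$, divided by the smallest eigenvalue of an empirical Gram matrix. Dussap et al. (2023) gave the strongest general bound we know of. They removed the polynomial dependence on $c$ from the numerator and treated approximate label shift. The denominator is still an empirical eigenvalue, and we show that it can hide a factor of order $c/n$.

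Let $R$ bound the feature norm and let $\lambda$ be the population eigenvalue. Let $\nu$ be $n\lambda/R^2$, up to a confidence factor. Our contributions are as follows.

We give an estimator whose squared error is at most a constant times
$$
\Big(1+\frac{\sqrt c}{\nu}\Big)\frac{R^2}{\lambda}\Big(\frac1{n_u}+\sum_y\frac{\theta_y^{*2}}{n_y}\Big)
$$
whenever $\nu\gtrsim c^{1/4}$. It needs no knowledge of $\lambda$ and no bound on the condition number. For $\nu\gtrsim\sqrt c$ the number of classes disappears from the bound, and the rate is minimax optimal.

We show that the best possible leading factor under approximate label shift is of order $1+\min\{\nu,\sqrt c/\nu\}$.

We show that for the MMD estimator this factor can be of order $\min\{\nu,c/\nu\}$, even under exact label shift with well-separated classes.

**Outline:** Section 2 recalls the MMD estimator and states the main theorem. Section 3 constructs and analyzes the new procedure. Section 4 proves the lower bounds, and Section 5 concludes.

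## 2. The Maximum Mean Discrepancy approach

Let $K$ be a kernel with separable RKHS $\mathcal H$ and feature map $\Phi$, where $\|\Phi(x)\|\le R$. Let $\bar\Phi_y$ and $\bar\Phi_U$ be the feature means under $P_y$ and $P_U$, and let $\widehat\Phi_y$ and $\widehat\Phi_U$ be the sample means. Define operators from $\mathbb R^{c+1}$ to $\mathcal H$ by
$$
M=[\bar\Phi_0\ \cdots\ \bar\Phi_c],\qquad \widehat M=[\widehat\Phi_0\ \cdots\ \widehat\Phi_c].
$$
With $\Delta$ the probability simplex, the MMD estimate is
$$
\widehat\theta\in\arg\min_{\theta\in\Delta}\|\widehat M\theta-\widehat\Phi_U\|^2 .
$$

Differences of class ratios lie in $T=\{h\in\mathbb R^{c+1}:\sum_yh_y=0\}$. The population and empirical separations are
$$
\lambda=\min_{h\in T,\ \|h\|=1}\|Mh\|^2,\qquad \widehat\lambda=\min_{h\in T,\ \|h\|=1}\|\widehat Mh\|^2 .
$$
Note that $\lambda\le2R^2$. We fix any $\theta^*\in\Delta$ and measure the departure from label shift by
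$$
\gamma=\|\bar\Phi_U-M\theta^*\| .
$$
The model of Iyer et al. has $P_U=\sum_y\theta^*_yP_y$, and hence $\gamma=0$.

Throughout, $C$ is an absolute constant that may change between occurrences. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Hilbert–Schmidt norm.

### 2.1. Theoretical Analysis

For $\delta\in(0,1)$, put
$$
\ell=\log\frac3\delta,\qquad \nu=\frac{n\lambda}{R^2\ell},\qquad 
\mathcal E=\gamma^2+R^2\ell\Big(\frac1{n_u}+\sum_y\frac{\theta_y^{*2}}{n_y}\Big).
$$

**Theorem 1.** *From $D,U,K,R$ and $\delta$ one can compute an estimate $\widetilde\theta\in\Delta$ and a number $\widetilde\lambda\ge\widehat\lambda$ such that, with probability at least $1-\delta$, both of the following hold.*

1. $\widetilde\lambda\,\|\widetilde\theta-\theta^*\|^2\le C\mathcal E$.
2. *If $\nu\ge Cc^{1/4}$, then $\widetilde\lambda\ge\lambda/\big(C(1+\sqrt c/\nu)\big)$, and therefore*
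$$
\|\widetilde\theta-\theta^*\|^2\le C\Big(1+\frac{\sqrt c}{\nu}\Big)\frac{\mathcal E}{\lambda}. \tag{1}
$$

The proof rests on two lemmas. The first concerns the ordinary MMD estimate, and is a small sharpening of the arguments of Iyer et al. and Dussap et al.

**Lemma 1.** *With probability at least $1-2\delta/3$, we have $\|\widehat\Phi_U-M\theta^*\|^2\le C\mathcal E$ and $\widehat\lambda\|\widehat\theta-\theta^*\|^2\le C\mathcal E$.*

The second carries the new work. A *fold* is a labeled sample with $n'_y\ge1$ examples from each class $y$. For a fixed $b\in\mathcal H$, put
$$
\varepsilon^2=\frac{R^2}{\min_yn'_y},\qquad \rho^2=\|M\theta^*-b\|^2+R^2\sum_y\frac{\theta_y^{*2}}{n'_y}.
$$

**Lemma 2.** *Given $b$ and 16 independent folds, the procedure of Section 3 returns $\theta^\circ$ and $\lambda^\circ\ge0$ such that, with probability at least $0.9$:*

1. $\lambda^\circ\|\theta^\circ-\theta^*\|^2\le C\rho^2$;
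2. *if $\lambda\ge C\varepsilon^2c^{1/4}$, then $\lambda^\circ\ge\lambda/\big(C(1+\varepsilon^2\sqrt c/\lambda)\big)$.*

**Proof of Theorem 1.** We amplify the confidence by the median method of Nemirovsky and Yudin (1983); see also Hsu and Sabato (2016). Let $L=50\lceil\ell\rceil$. If $n<16L$, return $(\widehat\theta,\widehat\lambda)$. Part 1 then follows from Lemma 1, and part 2 is vacuous for large $C$ because $\lambda\le2R^2$.

Otherwise, form $16L$ disjoint folds with $n'_y=\lfloor n_y/(16L)\rfloor$, and run the procedure $L$ times with $b=\widehat\Phi_U$. Let $\lambda'$ be the $(4L/5)$-th largest value of $\lambda^\circ$. Among the outputs $\theta^\circ$, let $\theta'$ be the center of the smallest ball that contains more than half of them. Set $\widetilde\lambda=\max\{\widehat\lambda,\lambda'\}$. Return $\widehat\theta$ if $\widehat\lambda\ge\lambda'$, and the projection of $\theta'$ onto $\Delta$ otherwise.

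Given $U$, the runs are independent. By Hoeffding's inequality, at least $4L/5$ of them satisfy the conclusions of Lemma 2, except with probability $e^{-L/50}\le\delta/3$. Work on this event and on the event of Lemma 1. Then $\rho^2\le C\mathcal E$ and $\varepsilon^2\le CR^2\ell/n$, so Lemma 2.2 gives the bound on $\widetilde\lambda$ in part 2.

If $\widehat\lambda\ge\lambda'$, part 1 is Lemma 1. If not, at least $3L/5$ runs are successful and have $\lambda^\circ\ge\lambda'>0$. Their outputs lie within $r_0=(C\rho^2/\lambda')^{1/2}$ of $\theta^*$. The ball around $\theta'$ thus has radius at most $2r_0$ and contains one of these outputs. Hence $\|\theta'-\theta^*\|\le3r_0$, and projecting onto $\Delta$ cannot increase this distance. ∎

**Proof of Lemma 1.** For independent $x_i$ and fixed weights $a_i$, the norm of $\sum_ia_i(\Phi(x_i)-\mathbb E\Phi(x_i))$ has mean at most $R\|a\|$ and bounded differences $2R|a_i|$. By McDiarmid's inequality, it exceeds $R\|a\|(1+\sqrt{2\ell})$ with probability at most $\delta/3$. Apply this to $\widehat\Phi_U-\bar\Phi_U$ and to $(\widehat M-M)\theta^*$. Both $\|\widehat\Phi_U-M\theta^*\|^2$ and $\|\widehat\Phi_U-\widehat M\theta^*\|^2$ are then at most $C\mathcal E$. Finally, $\widehat M\widehat\theta$ is the projection of $\widehat\Phi_U$ onto the convex set $\widehat M\Delta$. So $\|\widehat M(\widehat\theta-\theta^*)\|\le\|\widehat\Phi_U-\widehat M\theta^*\|$. ∎

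**Comparison with other bounds.** Take $\gamma=0$. Dussap et al. (2023) bound the squared error by order $R^2\log(c/\delta)(1/n_u+1/n)/\widehat\lambda$, with a refinement in terms of importance weights. Theorem 1.1 is at least as strong on every instance, up to an absolute constant.

Iyer et al. (2014) drop the coordinate $\theta_0$, and their eigenvalue is at most $(c+1)\widehat\lambda$. For equal class sizes, Theorem 1.1 therefore also implies a bound of their form. We do not use their Lemma 2.2, whose proof sets the expectation of a Frobenius norm to zero.

The main gain is part 2. The usual way to pass from $\widehat\lambda$ to $\lambda$ is through $\sqrt{\widehat\lambda}\ge\sqrt\lambda-\|\widehat M-M\|$. This needs $\nu\gtrsim c$ in the worst case. Analyses based on confusion matrices (Lipton et al., 2018; Li et al., 2026) likewise require the matrix error to be small in operator norm. Theorem 1 needs no such condition.

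For example, take $R,\lambda,\delta$ constant, $\gamma=0$, $n_y=n\asymp\sqrt c$, $n_u=cn$ and $\|\theta^*\|^2\asymp1/c$. Then (1) is $O(c^{-3/2})$. Theorem 3 below gives such an instance on which the MMD estimate has squared error $\Omega(c^{-1})$, the order of $\|\theta^*\|^2$ itself.

## 3. The Kernel Learning Procedure

The error $\widehat M-M$ can have a large operator norm, but only along a few feature directions. We set those directions aside and use the others to eliminate most of the unknowns. We then restore the noisy directions under a learned weight $\Omega$. This replaces $K$ by the kernel $\langle\Omega\Phi(x),\Omega\Phi(x')\rangle$.

The ideal weight is the one that appears in partitioned least squares (Frisch and Waugh, 1933). Its plug-in estimate is biased, so we estimate it from a product of two independent folds. Such products are familiar from split-sample instrumental variables (Angrist and Krueger, 1995; Schur et al., 2026). Here they are applied only to a low-rank block.

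### 3.1. One run

Let $\eta\in(0,1)$ be a sufficiently small absolute constant, and put $j=\lceil c^{1/4}\rceil$ and $r=\min\{j^3,c\}$. A run that *aborts* returns the uniform vector and $\lambda^\circ=0$.

**Pilot.** Let $\widehat M^{(1)},\dots,\widehat M^{(4)}$ be the mean matrices of four folds. Define $H$ on $T$ by
$$
\langle h,Hh\rangle=\sum_{i=1}^4\|\widehat M^{(i)}h\|^2 .
$$
Abort if $H$ is singular. Let $p_1\ge\dots\ge p_c$ be the eigenvalues of $H^{-1}$, and let $\bar p$ be the average of the first $r$. Set
$$
\lambda_0=\frac{j\varepsilon^2}{\eta},\qquad w^2=\frac{j^2\varepsilon^2\bar p}{\eta},\qquad 
\|h\|_0^2=\lambda_0\|h\|^2+w^2\langle h,Hh\rangle .
$$

We append the pilot equations, with weight $w$, to all later ones. In $\mathcal H^5$, put
$$
\mathbf M=(M,w\widehat M^{(1)},\dots,w\widehat M^{(4)}),\qquad \mathbf b=(b,wb,wb,wb,wb).
$$
We identify $\mathcal H$ with the first summand. For a later fold with mean matrix $\widehat M_i=M+E_i$, write $\widehat{\mathbf M}_i=\mathbf M+E_i$. On the last four summands, the operators $\Omega$ and $\widetilde Q$ below act as the identity, and $\Pi$ acts as zero.

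**A round.** The input is an affine set $\mathcal V\subset\{\theta:\sum_y\theta_y=1\}$, a subspace $S$ of its direction space, an integer $k\ge0$, and an operator $\Omega$ on $\mathcal H$ with $\|\Omega\|\le1$. Let $G$ be the positive semidefinite matrix with range $S$ that satisfies $\|G^{1/2}z\|_0=\|z\|$ for $z\in S$. The round uses four new folds $\widehat M_1,\dots,\widehat M_4$.

1. Let $\Pi$ project onto the top $k$ left singular vectors of $X=\Omega(\widehat M_1-\widehat M_2)G^{1/2}$, or onto the range of $X$ if its rank is smaller. Write $\Pi^\perp=I-\Pi$.
2. Let $B=\Pi^\perp\Omega\widehat{\mathbf M}_1|_S$. Let $S'$ be spanned by its top $(\dim S-k)_+$ right singular vectors, and let $s$ be the least singular value of $B|_{S'}$. Abort if $s^2<\lambda_0$. Let $J$ be the pseudoinverse of $B|_{S'}$. If $S'=\{0\}$, take $s=\infty$ and $J=0$.
3. Put $N_i=\Pi\Omega\widehat M_iJ$ for $i=3,4$, and $\widetilde Q=2I+N_3N_4^*+N_4N_3^*$ on $\mathcal H$. Abort unless $\widetilde Q\succeq I$.
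4. Output $\Omega'=\widetilde Q^{-1/2}\Omega$ and $\mathcal V'=\{\theta\in\mathcal V:J\Omega(\widehat{\mathbf M}_1\theta-\mathbf b)=0\}$.

Since $J=J\Pi^\perp$, the map $J\Omega\widehat{\mathbf M}_1$ is the identity on $S'$. Its values lie in $S'$, so $\mathcal V'$ is nonempty and has dimension $\dim\mathcal V-\dim S'$. Also $\|\Omega'\|\le1$.

**Schedule.** Start from the full hyperplane and $\Omega=I$, and perform three rounds.

| Round | $S$ | $k$ | Dimension afterwards |
|---|---|---|---|
| 1 | span of the eigenvectors for $p_{r+1},\dots,p_c$ | $j^2$ | at most $r+j^2\le2j^3$ |
| 2 | the whole direction space | $j$ | at most $j$ |
| 3 | the whole direction space | $0$ | $0$ |

Return the remaining point as $\theta^\circ$, together with
$$
\lambda^\circ=\frac{\min\{s_1,s_2,s_3\}^2}{1+w^2},
$$
where $s_i$ is the value of $s$ in round $i$. Every step is linear algebra in the span of the sampled features, so it can be carried out from the Gram matrix.

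### 3.2. Moments and the pilot

**Lemma 3.** *Let $E,E'$ be the errors of the mean matrices of two independent folds. Let $Y$ be a fixed Hilbert–Schmidt operator into $\mathbb R^{c+1}$, and let $G$ be a fixed symmetric matrix. Then*
$$
\mathbb E\|EY\|_F^2\le\varepsilon^2\|Y\|_F^2,\qquad \mathbb E\|(M+E)\theta^*-b\|^2\le\rho^2,\qquad \mathbb E\|E\theta^*\|^2\le\rho^2,
$$
$$
\mathbb E\|EGE'^*\|_F^2\le\varepsilon^4\|G\|_F^2,\qquad 
\mathbb E\|EGE^*-\mathbb E[EGE^*]\|_F^2\le4\varepsilon^4\|G\|_F^2 .
$$

**Proof.** The columns $v_y$ of $E$ are independent and centered, with $\mathbb E\|v_y\|^2\le R^2/n'_y$. This gives the first line. Two applications of its first inequality give the bound for $EGE'^*$.

For $m$ i.i.d. centered features $z_i$, we have $\|z_i\|\le2R$ and $\mathbb E\|z_i\|^2\le R^2$. Hence $\mathbb E\|\sum_i z_i\|^4\le4mR^4+3m(m-1)R^4\le 4m^2R^4$, so $\mathbb E\|v_y\|^4\le4\varepsilon^4$. The centered operator in the last inequality equals
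$$
\sum_yG_{yy}(v_yv_y^*-\mathbb Ev_yv_y^*)+\sum_{y<y'}G_{yy'}(v_yv_{y'}^*+v_{y'}v_y^*).
$$
These summands are orthogonal in $L^2$, and each bracket has second moment at most $4\varepsilon^4$. ∎

**Lemma 4.** *If $\lambda\ge\lambda_0$, then with probability at least $0.99$, $H$ is invertible and $\bar p\le8/\lambda$.*

**Proof.** We expand an inverse in products of independent sample matrices, a device also used by Agarwal et al. (2017). Let $A^+$ be the pseudoinverse of $M|_T$, so that $\|A^+\|^2=1/\lambda$. On $T$, write $A^+\widehat M^{(i)}=I+Z_i$. Put $Y_0=I$ and $Y_i=(-1)^iZ_1\cdots Z_i$. Telescoping gives
$$
\sum_{i=1}^4Y_{i-1}A^+\widehat M^{(i)}=I-Y_4\quad\text{on }T .
$$

By Lemma 3, $\mathbb E\|Y_i\|_F^2\le c(\varepsilon^2/\lambda)^i\le c(\eta/j)^i$. This is at most $\eta r$ for $i=1,2,3$, and at most $\eta^4$ for $i=4$. For small $\eta$, Markov's inequality gives $\|Y_4\|\le1/2$ and $\sum_{i=1}^3\|Y_i\|_F^2\le r$ with probability at least $0.99$.

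On this event, $W=(I-Y_4)^{-1}[Y_0A^+\ \cdots\ Y_3A^+]$ is a left inverse of the stacked pilot matrices on $T$. So $H$ is invertible, and by the Gauss–Markov inequality,
$$
H^{-1}\preceq WW^*\preceq\frac1\lambda(I-Y_4)^{-1}\Big(I+\sum_{i=1}^3Y_iY_i^*\Big)(I-Y_4^*)^{-1}.
$$
The $r$ largest eigenvalues of the right side sum to at most $(4/\lambda)(r+r)$. ∎

### 3.3. Analysis of a round

For the analysis only, define
$$
\|h\|_*^2=\lambda\|h\|^2+w^2\langle h,Hh\rangle,\qquad 
\psi(\vartheta,\Omega)=\|\Omega(\mathbf M\vartheta-\mathbf b)\|+\varepsilon\|\vartheta-\theta^*\|+\rho .
$$
The next lemma says that a round keeps a point that fits the equations, and that the new kernel keeps the classes separated.

**Lemma 5.** *Condition on all earlier folds and fix $\vartheta\in\mathcal V$. Suppose that*
$$
\varepsilon^2\operatorname{tr}G\le2\eta(k+1),\qquad \varepsilon^2(k+1)\|G\|\le2\eta. \tag{2}
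$$
*With probability at least $0.98$, both of the following hold.*

1. *If $s^2\ge\lambda_0$, the round does not abort, and some $\vartheta'\in\mathcal V'$ satisfies*
$$
\|\vartheta'-\vartheta\|\le100\,\psi(\vartheta,\Omega)/s,\qquad \psi(\vartheta',\Omega')\le401\,\psi(\vartheta,\Omega).
$$
2. *Suppose that $\lambda\ge162^2\lambda_0$, and that $\|\Omega\mathbf Mh\|\ge\alpha\|h\|_*$ on $T$ for some $\alpha\in[1/81,1]$. Then $s^2\ge\lambda/162^2\ge\lambda_0$, and $\|\Omega'\mathbf Mh\|\ge(\alpha/9)\|h\|_*$ on $T$.*

**Proof.** By (2), $\varepsilon^4\|G\|_F^2\le\varepsilon^4\|G\|\operatorname{tr}G\le4\eta^2$. We first establish three events.

*The remaining noise is small.* Put $F_i=\Omega E_iG^{1/2}$, so that $X=F_1-F_2$. Then
$$
2F_1F_1^*=XX^*+(F_1F_1^*-F_2F_2^*)+(F_1F_2^*+F_2F_1^*).
$$
By Lemma 3, each bracket has expected norm at most $C\eta$. Also $\|\Pi^\perp X\|^2\le\|X\|_F^2/(k+1)$, which has expectation at most $4\eta$. Thus $\mathbb E\|\Pi^\perp F_1\|^2\le C\eta$. Except with probability $C\eta$,
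$$
\|\Pi^\perp\Omega E_1h\|\le\|h\|_0/162\qquad\text{for all }h\in S. \tag{3}
$$

*The residual is small.* Put $\zeta=\Omega(\widehat{\mathbf M}_1\vartheta-\mathbf b)$. Splitting $E_1\vartheta=E_1\theta^*+E_1(\vartheta-\theta^*)$ and using Lemma 3 gives $\mathbb E\|\zeta\|\le\psi(\vartheta,\Omega)$. Except with probability $0.01$,
$$
\|\zeta\|\le100\,\psi(\vartheta,\Omega). \tag{4}
$$

*The weight is accurate.* Condition also on folds 1 and 2, and suppose $s^2\ge\lambda_0$. The pilot coordinates are untouched by $\Omega$ and $\Pi^\perp$. So for $h\in S'$, the quantity $\|Bh\|^2$ is at least each of $\lambda_0\|h\|^2$ and $w^2\langle h,Hh\rangle$. As $BJ$ is an orthogonal projection, we get
$$
\|Jz\|_0^2\le2\|z\|^2\ \text{ for all }z,\qquad\text{and hence}\qquad JJ^*\preceq2G. \tag{5}
$$
Let $N=\Pi\Omega MJ$, $Q=I+NN^*$ and $Y=JN^*Q^{-1/2}$. The operator $N^*Q^{-1/2}$ has rank at most $k$ and norm at most one. So $\varepsilon^2\|Y\|_F^2\le2k\varepsilon^2\|G\|\le4\eta$. Expanding $N_i=N+\Pi\Omega E_iJ$ gives, on $\mathcal H$,
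$$
\big\|Q^{-1/2}(\widetilde Q/2-Q)Q^{-1/2}\big\|\le\|E_3Y\|_F+\|E_4Y\|_F+\|E_3JJ^*E_4^*\|_F .
$$
By Lemma 3 and (5), the three terms have second moments at most $4\eta$, $4\eta$ and $16\eta^2$. Except with probability $C\eta$, their sum is at most $1/2$, and then
$$
Q\preceq\widetilde Q\preceq3Q. \tag{6}
$$
This also holds on $\mathcal H^5$, since both operators are the identity on the other summands.

For small $\eta$, the total failure probability is at most $0.02$. The rest of the argument is deterministic.

*Part 1.* By (6) the round does not abort. From (3) and (5),
$$
\|\Pi^\perp\Omega\mathbf MJ\|\le\|BJ\|+\|\Pi^\perp\Omega E_1J\|\le2. \tag{7}
$$
Therefore $\|\Omega'\mathbf MJ\|\le\|Q^{-1/2}N\|+2\le3$. The point $\vartheta'=\vartheta-J\zeta$ lies in $\mathcal V'$, and $\|J\zeta\|\le\|\zeta\|/s$. Since $\varepsilon\le s$, we obtain $\psi(\vartheta',\Omega')\le\psi(\vartheta,\Omega)+4\|\zeta\|$. Now apply (4).

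*Part 2.* Here $\|h\|_0\le\|h\|_*$. The subspace $S\cap\ker(\Pi\Omega M)$ has dimension at least $\dim S-k$. On it, (3) gives
$$
\|Bh\|\ge\alpha\|h\|_*-\|h\|_0/162\ge\tfrac\alpha2\sqrt\lambda\,\|h\| .
$$
By the Courant–Fischer theorem, $s\ge\alpha\sqrt\lambda/2\ge\sqrt\lambda/162$. So (5)–(7) apply. Arguing as for (5), we also get $\|Jz\|_*^2\le(4/\alpha^2+1)\|z\|^2\le9\|z\|^2/\alpha^2$.

Fix $h\in T$ and put $v=\Omega\mathbf Mh$. For any $z$,
$$
\Omega\mathbf M(h-Jz)=v-Nz-\Pi^\perp\Omega\mathbf MJz .
$$
Together with (7), this yields
$$
\alpha\|h\|_*\le\alpha\|h-Jz\|_*+\alpha\|Jz\|_*\le\|v-Nz\|+5\|z\| .
$$
The ridge regression identity states that $\min_z(\|v-Nz\|^2+\|z\|^2)=\|Q^{-1/2}v\|^2$. Choosing the minimizer and using (6),
$$
\alpha\|h\|_*\le\sqrt{26}\,\|Q^{-1/2}v\|\le\sqrt{78}\,\|\widetilde Q^{-1/2}v\|\le9\|\Omega'\mathbf Mh\| .\qquad∎
$$

### 3.4. Proof of Lemma 2

We first check (2). By eigenvalue interlacing, the $i$-th largest eigenvalue of $G$ is at most $\min\{1/\lambda_0,p_i/w^2\}$ for every choice of $S$. Hence
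$$
\varepsilon^2\|G\|\le\eta/j,\qquad \varepsilon^2\operatorname{tr}G\le\eta\max\{\dim S,r\}/j^2 .
$$

- In round 1, the choice of $S$ gives the stronger bound $\varepsilon^2\|G\|\le\varepsilon^2\bar p/w^2=\eta/j^2$. So $\varepsilon^2\operatorname{tr}G\le\eta c/j^2\le\eta j^2$.
- In round 2, $\dim S\le2j^3$, so $\varepsilon^2\operatorname{tr}G\le2\eta j$.
- In round 3, $\dim S\le j$, so $\varepsilon^2\operatorname{tr}G\le j\varepsilon^2\|G\|\le\eta$.

Thus (2) holds in every round.

By Lemma 3 and Markov's inequality, $\sum_i\|\widehat M^{(i)}\theta^*-b\|^2\le400\rho^2$ with probability at least $0.99$. On that event, $\psi(\theta^*,I)\le C\rho\sqrt{1+w^2}$. Apply Lemma 5 three times, starting from $\vartheta=\theta^*$ and passing $\vartheta'$ to the next round. Including Lemma 4 when it applies, the total failure probability is at most $0.08$.

If the run aborts, the first claim is trivial. Otherwise the last $\vartheta'$ is $\theta^\circ$, and summing the three displacements gives
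$$
\|\theta^\circ-\theta^*\|\le\frac{C\rho\sqrt{1+w^2}}{\min_is_i}.
$$
This is the first claim.

For the second claim, its hypothesis implies $\lambda\ge162^2\lambda_0$. Initially $\|\mathbf Mh\|\ge\|h\|_*$ on $T$, so Lemma 5.2 applies with $\alpha=1,\ 1/9,\ 1/81$ in turn. No round aborts, and $\min_is_i^2\ge\lambda/162^2$. Lemma 4 gives $w^2\le8j^2\varepsilon^2/(\eta\lambda)\le C\varepsilon^2\sqrt c/\lambda$. ∎

## 4. Lower Bounds

In this section $n_y=n$ for all $y$, and $\mathcal E_1$ denotes $\mathcal E$ with $\ell$ replaced by $1$. Our kernels are strictly positive definite on finite sets, and hence universal.

### 4.1. Arbitrary estimators

**Theorem 2.** *Let $c\ge3$, $0<\lambda_1\le R^2/16$ and $\nu_1=n\lambda_1/R^2\ge1$. There is a universal kernel with $\|\Phi\|\le R$ for which the following hold for every estimator $\check\theta$.*

1. *Let $\sigma^2\in[2/c,1]$. On some instance with $\gamma=0$, $\lambda\ge\lambda_1$ and $\|\theta^*\|\le\sigma$, with probability at least $1/3$,*
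$$
\|\check\theta-\theta^*\|^2\ge\frac1C\min\Big\{\sigma^2,\ \frac{R^2}{\lambda_1}\Big(\frac1{n_u}+\frac{\sigma^2}n\Big)\Big\}.
$$
2. *Let $n_u\ge cn$. On some instance with $\lambda\ge\lambda_1$, with probability at least $1/3$,*
$$
\|\check\theta-\theta^*\|^2\ge\frac1C\Big(1+\min\Big\{\nu_1,\frac{\sqrt c}{\nu_1}\Big\}\Big)\frac{\mathcal E_1}{\lambda_1}.
$$

Part 1 shows that, at fixed confidence, (1) has the minimax rate under exact label shift when $\nu\gtrsim\sqrt c$, up to the trivial cap $\sigma^2$. For two classes, the optimal dependence on the sample sizes is due to Vaz et al. (2019).

Part 2 is matched for all $\nu_1\ge1$, say at $\delta=1/4$. When $\nu_1\ge Cc^{1/4}$, Theorem 1 attains it. For smaller $\nu_1$ the uniform vector attains it, since its squared error is at most $\|\theta^*\|^2\le\nu_1\mathcal E_1/\lambda_1$. So for $c^{1/4}\lesssim\nu\ll\sqrt c$, no estimator can improve the factor $\sqrt c/\nu$ in (1).

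**Proof.** Rescale so that $R=2$, and put $\tau=\sqrt{\lambda_1}\le1/2$. On points $x=(i,\xi,\xi')\in\{1,\dots,c\}\times\{\pm1\}^2$, define
$$
\Phi(x)=\big(2\tau e_i,\ \xi,\ \xi',\ \tau c^{-1/2}e_x\big),
$$
where the $e$'s are standard basis vectors. The last block makes the features linearly independent, and $\|\Phi\|\le2$.

Within each class, the three coordinates of $x$ are independent.

- Classes $0$ and $1$ have $i=1$. Their sign means are $(0,\tau')$ and $(0,-\tau')$ respectively, where $\tau'\ge\tau$.
- A class $y\ge2$ has $i$ uniform on $\{1,y\}$. Its sign means are $(\beta a_y,\iota\beta a_y)$, where $\iota\in\{\pm1\}$ and $a_y\in\{0,\pm1\}$.

For $h\in T$ and $z=\beta\sum_{y\ge2}a_yh_y$,
$$
\|Mh\|^2\ge\tau^2(h_0+h_1)^2+\tau^2\sum_{y\ge2}h_y^2+z^2+\big(\iota z+\tau'(h_0-h_1)\big)^2\ge\tau^2\|h\|^2,
$$
because the last two terms sum to at least $\tau^2(h_0-h_1)^2/2$. Thus $\lambda\ge\lambda_1$ throughout this family.

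We use Le Cam's bound. Suppose two hypotheses have data laws within total variation $1/3$ and targets at distance at least $2t$. Then under one of them, the error is at least $t$ with probability at least $1/3$.

*Part 1.* Take $\beta=0$ and $P_U=\sum_y\theta_y^*P_y$. Let $\theta_0^*+\theta_1^*=\sigma/2$ and $\theta^*_0-\theta^*_1=t$, with the other ratios equal. Then $\|\theta^*\|^2\le\sigma^2/4+1/(c-1)\le\sigma^2$. The law $P_U$ depends on $(t,\tau')$ only through
$$
P_U(1,\xi,\xi')=(\pi+t\tau'\xi')/4,\qquad\text{where }\pi=P_U(i=1)\ge1/2 .
$$

First fix $\tau'=\tau$, and compare $t=0$ with $t=\min\{\sigma/2,\,1/(8\tau\sqrt{n_u})\}$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, the data laws have divergence at most $2n_ut^2\tau^2\le1/32$.

Next put $u=1/(8\sqrt n)\le\tau$, and compare
$$
(t,\tau')=\Big(\frac\sigma2,\ \tau\Big)\qquad\text{with}\qquad (t,\tau')=\Big(\frac{\sigma\tau}{2(\tau+u)},\ \tau+u\Big).
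$$
The unlabeled laws agree, and the labeled laws have divergence at most $2nu^2/(1-\tau^2)\le1/24$. The two values of $t$ differ by at least $\sigma u/(4\tau)$.

Pinsker's inequality and Le Cam's bound apply to both comparisons. The larger of the two resulting bounds gives part 1.

*Part 2.* Part 1 with $\sigma=1$ supplies the summand $1$, because $\mathcal E_1/\lambda_1\le2/\nu_1$ there. For the other summand we use random paired perturbations, as in Paninski (2008).

Let $d=2\lfloor(c-1)/2\rfloor\ge c/2$, and group the classes $2,\dots,d+1$ into pairs. Independently for each pair, let its entries of $a$ be $(1,-1)$ or $(-1,1)$ with equal probability. Any leftover class has $a_y=\theta_y^*=0$. Set
$$
\tau'=\tau,\qquad\beta^2=\frac1{8n\sqrt d},\qquad t=\frac\beta{4\tau}\le\frac14,
$$
$$
\theta_0^*=(1-\iota)t,\qquad\theta_1^*=(1+\iota)t,\qquad\theta_y^*=\frac{1-2t+a_y/2}{d}\quad(2\le y\le d+1).
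$$
This is a probability vector. Under the corresponding mixture, the sign means are $(\beta/2,0)$.

Let $P_U$ have independent coordinates with sign means $(\beta/2,0)$. Give probability $(1-2t)/(2d)$ to each $i\in\{2,\dots,d+1\}$, and the remaining probability to $i=1$. This law depends on neither $a$ nor $\iota$. Comparing the blocks of $\Phi$ gives
$$
\gamma^2\le\frac{\lambda_1}{4d}+\frac{2\lambda_1}c\le\frac{3\lambda_1}d .
$$
Also $\|\theta^*\|^2\le4t^2+3/d$. Therefore
$$
\frac{\mathcal E_1}{\lambda_1}\le\frac7d+\frac{4t^2}{\nu_1},\qquad\text{while}\qquad t^2=\frac1{512\,\nu_1\sqrt d}.
$$
It follows that $t^2\ge C^{-1}\min\{\nu_1,\sqrt c/\nu_1\}\,\mathcal E_1/\lambda_1$.

It remains to show that the labeled data hide $\iota$. For each $\iota$, average their law over $a$ and compare it with the law at $\beta=0$. Each pair of classes contributes $4n$ signs, so
$$
1+\chi^2=\Big[\frac{(1+\beta^2)^{4n}+(1-\beta^2)^{4n}}2\Big]^{d/2}\le\cosh(4n\beta^2)^{d/2}\le e^{4dn^2\beta^4}=e^{1/16}.
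$$
The two averaged laws are thus within total variation $\sqrt{e^{1/16}-1}<1/3$ of each other. Since $\theta_1^*$ is $0$ under one and $2t$ under the other, Le Cam's bound completes the proof. ∎

### 4.2. The MMD estimator

**Theorem 3.** *On the instance space $\{0,\dots,c\}$, let $P_0$ be the point mass at $0$, and let $P_y$ be uniform on $\{0,y\}$ for $y\ge1$. Let $\theta_0^*=2/n$, let the other ratios be equal, and let $P_U=\sum_y\theta_y^*P_y$. Suppose that $c\to\infty$, $\log c\ll n\ll c$ and $n_u\ge cn$. Then for every universal kernel, even one chosen from the data,*
$$
n(\theta_0^*-\widehat\theta_0)\to1\quad\text{in probability}.
$$

**Proof.** For $y\ge1$, let $(1+g_y)/2$ be the frequency of the point $y$ in the sample of class $y$. Let $q_y$ be its frequency in $U$. By Hoeffding's inequality, $\max_y|g_y|\to0$ in probability. The empirical class distributions are then linearly independent. They reproduce the empirical distribution of $U$ exactly with the weights
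$$
\theta'_y=\frac{2q_y}{1+g_y}\quad(y\ge1),\qquad\theta_0'=1-\sum_{y\ge1}\theta'_y .
$$

Given $D$ with $\max_y|g_y|\le1/2$, the sum $\sum_{y\ge1}\theta'_y$ is an average of $n_u$ independent variables in $[0,4]$. Its fluctuation is $O_P(n_u^{-1/2})=o_P(1/n)$, and its conditional mean is
$$
(1-\theta_0^*)\Big(1-\frac1c\sum_yg_y+\frac1c\sum_y\frac{g_y^2}{1+g_y}\Big).
$$
Here $c^{-1}\sum_yg_y=O_P((cn)^{-1/2})=o_P(1/n)$. The variables $ng_y^2$ are independent, with mean $1$ and variance at most $2$, so the last average is $(1+o_P(1))/n$.

Hence $\theta_0'=(1+o_P(1))/n$, and $\theta'\in\Delta$ with probability tending to one. On that event, $\theta'$ is the unique zero of the MMD objective for every universal kernel. ∎

For the kernel $K(x,x')=\mathbf 1\{x=x'\}$, this example has $R=1$ and $Mh=h/2$ on $T$. So $\lambda=1/4$, and $\mathcal E_1\le2/(cn)+4/n^3$. The MMD estimate has squared error at least $(1-o_P(1))/n^2$, which exceeds $\mathcal E_1/\lambda$ by a factor of order at least $\min\{n,c/n\}$. At fixed confidence, Theorem 1 improves on this error by a diverging factor throughout $c^{1/4}\ll n\ll c$.

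## 5. Conclusion

The MMD estimator can need order $c$ labels per class to reach the rate predicted by the population class separation. Elimination with a cross-fitted kernel reaches that rate with order $\sqrt c$ labels per class, and it retains the earlier empirical guarantees. Under approximate label shift, both this threshold and the loss below it are optimal.

The constants in our construction are large, and we have not evaluated it experimentally. Also, the lower bound behind the $\sqrt c$ threshold uses $\gamma>0$. We leave open whether fewer labels suffice when label shift is known to hold exactly.
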